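# A Short Proof of the Error Bounds for Transition Matrix Estimation in High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Han & Liu (2013) estimate the transition matrix of a stationary Gaussian vector autoregression by linear programming, and bound the error in the $\ell_{\max}$ and induced $\ell_1$ norms. In this paper we give a short, self-contained proof of their theorem, with smaller constants. The proof adds independent Gaussian noise that turns any two coordinate series into two independent white noises. The error in each sample autocovariance is then a conditional expectation of a sum of i.i.d. variables, so Jensen's inequality and one Gaussian integral control it. No concentration theorem is invoked.

## 1. Introduction

Vector autoregressive (VAR) models describe how a large collection of time series, such as asset prices or brain signals, depends on its own past. In the lag one model, the observations $X_1,\dots,X_T\in\mathbb R^d$ satisfy

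$$X_{t+1}=A^{\mathsf T}X_t+Z_t,\qquad t=1,\dots,T-1,\tag{1.1}$$

with Gaussian noise $Z_t$. The task is to estimate the *transition matrix* $A$ when $d$ may be far larger than $T$.

Han & Liu (2013) propose a constrained $\ell_1$ estimator, following Candès & Tao (2007) and Cai et al. (2011). Their main result (their Theorem 4.1) is proved in Han et al. (2015). Its difficult part is the entrywise concentration of two sample covariance matrices built from dependent data. Han et al. (2015) treat the two matrices in separate lemmas. These rest on an inequality of Negahban & Wainwright (2011), which in turn rests on Gaussian concentration for Lipschitz functions. Basu & Michailidis (2015) obtain such bounds from the spectral density, the Hanson–Wright inequality and polarization.

The shortest earlier route we know applies the Gaussian Hanson–Wright inequality directly to each entry, as in Sun et al. (2026, Lemma C.2). Written out, it diagonalizes a quadratic form, bounds its eigenvalues, and proves a Bernstein inequality for the resulting weighted chi-square sum (compare Laurent & Massart, 2000). The elementary proof of the Hanson–Wright inequality by Ziemann (2025) also passes through this diagonalization.

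In this paper we simplify the argument in two places. First, we replace the theory of quadratic forms by the identity

$$\langle U,V\rangle-\mathbb E\langle U,V\rangle=K\,\mathbb E\big[\langle G,H\rangle\mid U,V\big].\tag{1.2}$$

Here $(U,V)$ is any centered Gaussian vector with covariance at most $KI$, and $G,H$ are *independent* standard Gaussian vectors, suitably coupled to $(U,V)$. The identity removes the dependence over time, the dependence between coordinates and the centering in one step. Second, we pass from the $\ell_{\max}$ bound to the $\ell_1$ bound by summing one scalar inequality, without separating large and small coordinates.

The ingredients have earlier sources. Comparing Gaussian vectors by adding independent noise is classical (Anderson, 1955). Conditional Jensen inequalities, and the integral for $\langle G,H\rangle$, appear in decoupling arguments (Rudelson & Vershynin, 2013). The geometric-series covariance bound in Step 1 below follows Han et al. (2015). Step 2 is the argument of Cai et al. (2011) as adapted there. Step 3 is a coordinatewise form of the usual cone inequality (Candès & Tao, 2007). We have not seen (1.2) used for this problem.

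Section 2 sets out the model and Section 3 the estimator. Section 4 states and proves the theorem. The 2013 statement contains two transposition misprints, both corrected in Han et al. (2015), and we use the corrected definitions. Section 5 shows that the statement is false if either misprint is kept. Section 6 concludes.

## 2. Background

For a matrix $B$ with columns $B_{*j}$, let $\|B\|_{\max}=\max_{ij}|B_{ij}|$ and $\|B\|_1=\max_j\|B_{*j}\|_1$, and let $\|B\|_2$ be the spectral norm. Every eigenvalue of a square matrix $B$ has modulus at most $\|B\|_1$. The triangle inequality gives

$$\|PB\|_{\max}\le\|P\|_{\max}\|B\|_1,\qquad \|PB\|_{\max}\le\|P^{\mathsf T}\|_1\|B\|_{\max}.\tag{2.1}$$

In model (1.1), the vectors $X_1\sim N_d(0,\Sigma)$ and $Z_1,Z_2,\ldots\sim N_d(0,\Psi)$ are independent, and $\Sigma=A^{\mathsf T}\Sigma A+\Psi$. The series is therefore Gaussian and stationary. As in Han & Liu (2013), $\Sigma$ is invertible and $\rho:=\|A\|_2<1$. We write $X_{t,i}$ for the $i$-th coordinate of $X_t$. The only further fact we need about the model is the Yule–Walker relation.

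**Proposition 2.1.** *For $k\ge0$ we have $\mathbb E X_tX_{t+k}^{\mathsf T}=\Sigma A^k$. Consequently, for all $t,u,i,j$,*

$$|\mathrm{Cov}(X_{t,i},X_{u,j})|\le\|\Sigma\|_2\,\rho^{|t-u|}.\tag{2.2}$$

*Proof.* By (1.1), $X_{t+k}-(A^{\mathsf T})^kX_t$ is centered and independent of $X_t$, which gives the identity. Each entry of $\Sigma A^k$ has modulus at most $\|\Sigma A^k\|_2\le\|\Sigma\|_2\rho^k$. □

## 3. Methods

Define the sample covariance matrices

$$S_k:=\frac1{T-k}\sum_{t=1}^{T-k}X_tX_{t+k}^{\mathsf T},\qquad k=0,1.$$

By Proposition 2.1, $\mathbb ES_0=\Sigma$ and $\mathbb ES_1=\Sigma A$. Given a tuning parameter $\lambda>0$, the estimator of Han and Liu is

$$\widehat A\in\operatorname*{argmin}_{B\in\mathbb R^{d\times d}}\ \sum_{i,j}|B_{ij}|\quad\text{subject to}\quad\|S_0B-S_1\|_{\max}\le\lambda.\tag{3.1}$$

Both the objective and the constraint separate over the columns of $B$. Hence each column of $\widehat A$ has $\ell_1$ norm at most that of the same column of any feasible matrix.

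## 4. Theoretical Properties

This section states the error bounds, compares them with the original ones, and proves them.

### 4.1. Main Result

For $0\le q<1$, let

$$\mathcal M(q,s,M_d):=\Big\{B\in\mathbb R^{d\times d}:\ \max_j\sum_{i=1}^d|B_{ij}|^q\le s,\ \ \|B\|_1\le M_d\Big\}.$$

When $q=0$, the sum counts nonzero entries.

**Theorem 4.1.** *In the model of Section 2, let $A\in\mathcal M(q,s,M_d)$, $d\ge2$ and $T\ge6\log d$. Put*

$$\varepsilon:=\frac{8\sqrt3\,\|\Sigma\|_2}{1-\|A\|_2}\sqrt{\frac{\log d}{T}},$$

*take any $\lambda\ge(M_d+1)\varepsilon$, and let $\delta:=2\|\Sigma^{-1}\|_1\lambda$. With probability larger than $1-7d^{-1}$, problem (3.1) has a solution, and every solution satisfies*

$$\|\widehat A-A\|_{\max}\le\delta\qquad\text{and}\qquad\|\widehat A-A\|_1\le2s\,\delta^{1-q}.$$

**Remark 4.2.** Han & Liu (2013) assume $d\ge8$ and $T\ge6\log d$, and use the tuning parameter

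$$\lambda_0=\frac{16\|\Sigma\|_2\max_j\Sigma_{jj}}{\min_j\Sigma_{jj}\,(1-\|A\|_2)}\,(2M_d+5)\sqrt{\frac{\log d}{T}}.$$

Since $16>8\sqrt3$, we have $\lambda_0>(M_d+1)\varepsilon$, so we may take $\lambda=\lambda_0$. Their two bounds are then exactly $\delta$ and $4s\delta^{1-q}$, each with probability larger than $1-14d^{-1}$. Theorem 4.1 therefore contains their theorem, with the $\ell_1$ constant and the failure probability halved. It also permits a smaller $\lambda$, free of the ratio $\max_j\Sigma_{jj}/\min_j\Sigma_{jj}$.

Their sign recovery result follows as well.

**Corollary 4.3.** *In Theorem 4.1, take $\lambda=\lambda_0$ and suppose that every nonzero entry of $A$ has modulus at least $2\delta$. Let $\widetilde A_{ij}:=\widehat A_{ij}\,I(|\widehat A_{ij}|\ge\delta)$. Then $\operatorname{sign}(\widetilde A)=\operatorname{sign}(A)$ with probability larger than $1-7d^{-1}$.*

### 4.2. Proof of the Main Result

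We need one lemma. It allows a singular covariance matrix, and in particular $U=V$.

**Lemma 4.4.** *Let $(U,V)\in\mathbb R^n\times\mathbb R^n$ be a centered Gaussian vector whose covariance matrix $C$ has all eigenvalues at most $K$, where $K>0$. Let $D:=\langle U,V\rangle-\mathbb E\langle U,V\rangle$. Then, for $0<\theta\le1/\sqrt2$,*

$$\mathbb P\big(|D|>2K\theta n\big)\le2e^{-n\theta^2}.$$

*Proof.* Draw $(U',V')\sim N_{2n}(0,KI-C)$ independently of $(U,V)$, and set

$$G:=\frac{U+U'}{\sqrt K},\qquad H:=\frac{V+V'}{\sqrt K}.$$

Then $(G,H)$ is Gaussian with covariance $I$, so its $2n$ coordinates are independent standard Gaussians. Expanding the inner product, we get

$$K\,\mathbb E\big[\langle G,H\rangle\mid U,V\big]=\langle U,V\rangle+\mathbb E\langle U',V'\rangle.$$

The left side has mean zero, so the right side equals $D$. This is (1.2). By Jensen's inequality,

$$\mathbb Ee^{\pm\theta D/K}\le\mathbb Ee^{\pm\theta\langle G,H\rangle}=\big(\mathbb Ee^{\theta^2G_1^2/2}\big)^n=(1-\theta^2)^{-n/2}\le e^{n\theta^2}.$$

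The first equality integrates out $H$. The last step uses $(1-x)^{-1}\le1+2x\le e^{2x}$ for $0\le x\le1/2$. Markov's inequality now bounds each of the two tails by $e^{-2n\theta^2}e^{n\theta^2}$. □

*Proof of Theorem 4.1.*

**Step 1: the sample covariances.** Set $K:=4\|\Sigma\|_2/(1-\rho)$ and $\theta:=\sqrt{3\log d/T}$. Then $\theta^2\le1/2$ and $2K\theta=\varepsilon$. Fix $i,j$ and $k\in\{0,1\}$, and let

$$n=T-k,\qquad U=(X_{t,i})_{t=1}^n,\qquad V=(X_{t+k,j})_{t=1}^n,$$

so that $(S_k)_{ij}=\langle U,V\rangle/n$. Each time point occurs at most twice in $(U,V)$. By (2.2), the covariance matrix $C$ of $(U,V)$ therefore satisfies

$$\|C\|_1\le2\|\Sigma\|_2\sum_{m\in\mathbb Z}\rho^{|m|}\le K.$$

By Lemma 4.4, $(S_k)_{ij}$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-(T-1)\theta^2}\le2\sqrt e\,d^{-3}$. There are $2d^2$ triples $(i,j,k)$, and $4\sqrt e<7$. So, with probability larger than $1-7d^{-1}$,

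$$\|S_0-\Sigma\|_{\max}\le\varepsilon\qquad\text{and}\qquad\|S_1-\Sigma A\|_{\max}\le\varepsilon.\tag{4.1}$$

We work on this event from now on.

**Step 2: the $\ell_{\max}$ bound.** For every $B$ with $\|B\|_1\le M_d$, (2.1) and (4.1) give

$$\big\|(S_0B-S_1)-\Sigma(B-A)\big\|_{\max}=\big\|(S_0-\Sigma)B-(S_1-\Sigma A)\big\|_{\max}\le(M_d+1)\varepsilon\le\lambda.\tag{4.2}$$

Taking $B=A$ shows that $A$ is feasible. Hence (3.1) has a solution, and every solution satisfies

$$\|\widehat A_{*j}\|_1\le\|A_{*j}\|_1\le M_d\qquad\text{for all }j.\tag{4.3}$$

We may therefore take $B=\widehat A$ in (4.2). As $\widehat A$ is feasible, this gives $\|\Sigma(\widehat A-A)\|_{\max}\le2\lambda$. Since $\Sigma^{-1}$ is symmetric, (2.1) yields $\|\widehat A-A\|_{\max}\le\delta$.

**Step 3: the $\ell_1$ bound.** Let $x,a$ be real numbers with $|x-a|\le\delta$. By the triangle inequality, $|x-a|+|a|-|x|$ is at most $2|a|$, and also at most $2|x-a|$. Thus

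$$|x-a|+|a|-|x|\le2\min(|a|,\delta)\le2|a|^q\delta^{1-q}.$$

Put $x=\widehat A_{ij}$ and $a=A_{ij}$, and sum over $i$. By (4.3), the terms $|a|-|x|$ have a nonnegative sum. Hence $\|\widehat A_{*j}-A_{*j}\|_1\le2s\delta^{1-q}$ for every $j$. □

*Proof of Corollary 4.3.* For $\lambda=\lambda_0$ the last inequality in (4.2) is strict, so Step 2 gives $\|\widehat A-A\|_{\max}<\delta$. If $A_{ij}=0$, then $|\widehat A_{ij}|<\delta$ and $\widetilde A_{ij}=0$. Otherwise $\widehat A_{ij}$ has the sign of $A_{ij}$ and modulus larger than $\delta$. □

## 5. Examples

The definitions printed in Han & Liu (2013) differ in two places from those used here and in Han et al. (2015). The examples below show that both corrections are necessary. In each, $\Sigma=I$, $\Psi=I-A^{\mathsf T}A$, $q=0$, $s=M_d=1$ and $d=T+1\to\infty$. Then $\lambda_0\to0$, and (4.1) holds with probability tending to one.

### 5.1. The Lag One Covariance

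The 2013 constraint has $S_1^{\mathsf T}$ where (3.1) has $S_1$. Take $A=\frac12e_1e_2^{\mathsf T}$, where $e_1,e_2$ are standard basis vectors. On the event (4.1), Step 2 applies with $(S_1^{\mathsf T},A^{\mathsf T})$ in place of $(S_1,A)$. The printed estimator is therefore within $2\lambda_0$ of $A^{\mathsf T}$ in the $\ell_{\max}$ norm. Its distance from $A$ tends to $1/2$, whereas the claimed bound tends to $0$.

### 5.2. The Sparsity Class

The 2013 class $\mathcal M(q,s,M_d)$ imposes sparsity on rows rather than columns. Let every entry in the first column of $A$ be $1/d$, and let all other entries be $0$. Each row has one nonzero entry, $\|A\|_1=1$ and $\|A\|_2=d^{-1/2}$. On the event (4.1),

$$\|S_1\|_{\max}\le d^{-1}+\varepsilon\le2\varepsilon\le\lambda_0,$$

so $\widehat A=0$ under either form of the constraint. Thus $\|\widehat A-A\|_1=1$, whereas the claimed bound $8\lambda_0$ tends to $0$.

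## 6. Conclusion

We have proved the main theorem of Han & Liu (2013) from first principles. There are three gains. (i) In the probabilistic part, one conditional expectation reduces every entry of both sample covariance matrices to the same i.i.d. sum, with no polarization, spectral density or chi-square expansion. (ii) In the deterministic part, one scalar inequality handles all $0\le q<1$. (iii) The resulting statement has smaller constants and covers a range of tuning parameters that includes the original one.
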